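# A small promise CSP with a tractable ω-categorical sandwich and only NP-complete finite sandwiches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mottet proved that there is a finite promise constraint satisfaction template that has width 4, has a tractable ω-categorical sandwich, is not solved by BLP+AIP, and is not finitely tractable unless P = NP. We give a short and elementary proof of this theorem, with width 3 in place of 4. The two structures of our template have four and three elements. We show that all its finite sandwiches are NP-complete by direct reductions. Ramsey's theorem for triangles takes the place of the cyclic term theorem, on which the earlier proofs rest.

## 1. Introduction

The constraint satisfaction problem $\mathrm{CSP}(\mathbb C)$ asks whether a given finite structure has a homomorphism to a fixed structure $\mathbb C$. Two extensions of the case of finite $\mathbb C$ meet in this paper.

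In the first, $\mathbb C$ is infinite but ω-categorical. The central class here consists of the reducts of finitely bounded homogeneous structures, for which Bodirsky and Pinsker have conjectured a complexity dichotomy.

In the second, one fixes two finite structures $\mathbb A\to\mathbb B$. The promise problem $\mathrm{PCSP}(\mathbb A,\mathbb B)$ is to tell the inputs that map to $\mathbb A$ from those that do not even map to $\mathbb B$.

### 1.1. Finite and infinite sandwiches

A *sandwich* of $(\mathbb A,\mathbb B)$ is a structure $\mathbb C$ with $\mathbb A\to\mathbb C\to\mathbb B$. Any algorithm for its CSP also solves the promise problem. The template is *finitely tractable* if some finite sandwich has its CSP in P. Barto [1] found a tractable template that is not finitely tractable unless P = NP, and asked whether this can happen in the presence of a tractable ω-categorical sandwich. Mottet [10, Theorem 2] showed that it can. We prove his theorem in the following form.

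**Theorem 1.** *There is a PCSP template $(\mathbb A,\mathbb B)$ with $|A|=4$ and $|B|=3$ that has the following properties:*

- *it has width 3, and hence width 4;*
- *it has an ω-categorical sandwich whose CSP is in P and which is a reduct of a finitely bounded homogeneous structure;*
- *each of its finite sandwiches has an NP-complete CSP, so it is not finitely tractable unless P = NP;*
- *it is not solved by BLP+AIP.*

The proviso in the third item is implicit in [10]. It cannot be dropped, since every finite template is finitely tractable if P = NP.

### 1.2. Earlier proofs

Mottet starts from a structure definable in $(\mathbb Q;<)$, takes its full power on triples, and factors by orbits. He obtains the width bound from an algorithm for temporal CSPs and a transfer result for full powers. For the lower bounds, he lifts polymorphisms from the quotient back to $\mathbb Q$ and excludes cyclic and 2-block symmetric ones. The cyclic term theorem of Barto and Kozik [3] and the characterization of BLP+AIP [8] then finish the proof.

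Pinsker, Rydval, Schöbi, Spiess and Winkler [11] generalized the construction considerably. They identified disequality together with a linear order as the obstruction to finite tractability. Their lower bounds also go through powers modulo a group and through cyclic and 2-block symmetric polymorphisms [11, Proposition 4.2 and Section 6.4].

### 1.3. A direct argument

We write the template down explicitly, so that nothing has to be lifted or transferred. Both upper bounds come from describing solutions as equivalence relations. BLP+AIP fails on an instance with two variables.

The main new step concerns a finite sandwich $\mathbb D$. Every homomorphism $\mathbb A^n\to\mathbb D$ has a set of *active* coordinates. If these sets can be arbitrarily large, a monochromatic triangle encodes Not-All-Equal-SAT in $\mathbb D$. Otherwise, a homomorphism with the most active coordinates encodes 1-in-3-SAT. The only outside results in this argument are Ramsey's theorem and the NP-hardness of these two problems.

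Several ingredients are borrowed. Mapping tuples to their order types to get a finite right-hand structure is Mottet's idea [10], building on [6]. The use of disequality and of implications between equalities follows [11], and Lemma 7 is modelled on the fact that such implications force polymorphisms to be injective up to dummy variables [4]. Proposition 3 is the usual algorithm for Horn equality constraints (see [5]). Our use of Ramsey's theorem is a small finite case of canonization [7]. The tables in Proposition 10 are the standard encoding of minor identities as constraints [2].

## 2. Definitions

We write $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,2,\dots\}$. Structures are relational, the domain of $\mathbb X$ is $X$, and $\mathbb X\to\mathbb Y$ means that there is a homomorphism. Instances are finite structures, whose elements we call variables and whose tuples we call constraints.

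An instance of *Not-All-Equal-SAT* or of *1-in-3-SAT* is a list of triples of Boolean variables, called clauses. The first problem asks for an assignment that is constant on no clause. The second asks for an assignment that makes exactly one entry of each clause true. Both are NP-complete [13].

We use Ramsey's theorem [12] in the following form: for every $r$, every $r$-colouring of the edges of a large enough complete graph has a monochromatic triangle.

### 2.1. Countably categorical structures

A countable structure is *homogeneous* if all isomorphisms between its finite substructures extend to automorphisms. A structure of finite signature is *finitely bounded* if, for some $k$, a finite structure embeds into it whenever all its substructures with at most $k$ elements do. A *reduct* of a structure has the same domain and first-order definable relations.

A countable structure is *ω-categorical* if its automorphism group has finitely many orbits on $n$-tuples for each $n$. This holds for all reducts of homogeneous structures of finite signature.

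### 2.2. Polymorphisms

A *polymorphism* of $(\mathbb A,\mathbb B)$ is a homomorphism $f\colon\mathbb A^n\to\mathbb B$, where relations on $\mathbb A^n$ are defined coordinatewise. For $\sigma\colon[n]\to[m]$, the *minor* $f^\sigma(a_1,\dots,a_m)=f(a_{\sigma(1)},\dots,a_{\sigma(n)})$ is again a polymorphism.

### 2.3. Algorithmic notions

A *$k$-strategy* from $\mathbb X$ to $\mathbb A$ is a non-empty family $H$ of homomorphisms to $\mathbb A$ from induced substructures of $\mathbb X$ with at most $k$ elements. It must be closed under restriction, and each member defined on fewer than $k$ variables must extend within $H$ to any further variable. The template $(\mathbb A,\mathbb B)$ has *width $k$* if all instances with a $k$-strategy to $\mathbb A$ map to $\mathbb B$. Every 4-strategy contains a 3-strategy, so width 3 implies width 4.

A *weighting* of $\mathbb X$ over $\mathbb A$ assigns to each variable a formal linear combination of elements of $A$. It also assigns to each constraint $S(x_1,\dots,x_r)$ a formal linear combination of tuples of $S^{\mathbb A}$, whose $i$th marginal must be the combination assigned to $x_i$. In every combination the coefficients sum to 1.

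The algorithm *BLP+AIP* [8] accepts $\mathbb X$ exactly when there are a non-negative rational weighting and an integer weighting such that the support of the first contains that of the second. This agrees with the formulation by a relative interior point of the linear program, since such a point has the largest possible support. The algorithm *solves* $(\mathbb A,\mathbb B)$ if every accepted instance maps to $\mathbb B$.

## 3. A PCSP template from pairs

Call a pair $(a,b)$ *diagonal* if $a=b$. Let $\mathbb C$ be the structure on $\mathbb N^2$ with the relations

$$
\begin{aligned}
R^{\mathbb C}&=\{((a,b),(b,c),(c,a)) \mid a,b,c\in\mathbb N\},\\
Q^{\mathbb C}&=\{(x,y,z)\mid \text{if $x$ and $y$ are diagonal, then so is $z$}\},\\
U^{\mathbb C}&=\{x\mid x\text{ is not diagonal}\}.
\end{aligned}
$$

Let $\mathbb A$ be the substructure of $\mathbb C$ induced on $\{0,1\}^2$. Let $\mathbb B$ be the structure on $\{-1,0,1\}$ with

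$$
\begin{aligned}
R^{\mathbb B}&=\{(0,0,0)\}\cup\{\text{triples in which both $1$ and $-1$ occur}\},\\
Q^{\mathbb B}&=\{(x,y,z)\mid \text{if $x=y=0$, then $z=0$}\},\\
U^{\mathbb B}&=\{-1,1\}.
\end{aligned}
$$

These three structures are fixed from now on.

**Lemma 2.** *The structure $\mathbb C$ is a sandwich of $(\mathbb A,\mathbb B)$. It is a reduct of a finitely bounded homogeneous structure, and is therefore ω-categorical.*

*Proof.* The inclusion gives $\mathbb A\to\mathbb C$. The map $(a,b)\mapsto\operatorname{sgn}(b-a)$ preserves $Q$ and $U$ because it vanishes exactly on the diagonal pairs. It preserves $R$ because $(b-a)+(c-b)+(a-c)=0$. Thus $\mathbb C\to\mathbb B$.

Let $\mathbb C^+$ be the structure on $\mathbb N^2$ with the four relations $S_{ij}=\{(x,y)\mid x_i=y_j\}$, for $i,j\in[2]$. Then $\mathbb C$ is a reduct of $\mathbb C^+$. If $\alpha$ is an isomorphism between finite substructures of $\mathbb C^+$, then $x_i\mapsto\alpha(x)_i$ is a well-defined finite partial injection of $\mathbb N$. Any permutation of $\mathbb N$ extending it induces an automorphism extending $\alpha$. So $\mathbb C^+$ is homogeneous.

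A finite structure $\mathbb Y$ embeds into $\mathbb C^+$ if and only if

- $\{((x,i),(y,j))\mid (x,y)\in S_{ij}^{\mathbb Y}\}$ is an equivalence relation on $Y\times[2]$, and
- no two distinct elements are related by both $S_{11}$ and $S_{22}$.

Necessity is clear. For sufficiency, number the classes and send $x$ to the pair of numbers of $(x,1)$ and $(x,2)$. Each condition involves at most three elements at a time, so $\mathbb C^+$ is finitely bounded. ∎

## 4. Algorithms for the template

### 4.1. Tractability and local consistency

Let $\mathbb X$ be an instance, and write $x^i$ for $(x,i)\in X\times[2]$. A *certificate* for $\mathbb X$ is an equivalence relation $\sim$ on $X\times[2]$ such that:

1. if $(x,y,z)\in R^{\mathbb X}$, then $x^2\sim y^1$, $y^2\sim z^1$ and $z^2\sim x^1$;
2. if $(x,y,z)\in Q^{\mathbb X}$, $x^1\sim x^2$ and $y^1\sim y^2$, then $z^1\sim z^2$;
3. if $x\in U^{\mathbb X}$, then $x^1\not\sim x^2$.

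The *kernel* of a map $h\colon X\to\mathbb N^2$ relates $x^i$ to $y^j$ when $h(x)_i=h(y)_j$. By the definition of $\mathbb C$, the map $h$ is a homomorphism exactly when its kernel is a certificate. Every equivalence relation on $X\times[2]$ is a kernel, as one sees by numbering its classes. Hence $\mathbb X\to\mathbb C$ if and only if $\mathbb X$ has a certificate.

**Proposition 3.** *$\mathrm{CSP}(\mathbb C)$ is in P.*

*Proof.* Start from equality on $X\times[2]$, and merge two classes whenever (1) or (2) demands it. After at most $2|X|$ merges we reach the least equivalence relation satisfying (1) and (2). A certificate exists if and only if this relation satisfies (3). ∎

**Proposition 4.** *The template $(\mathbb A,\mathbb B)$ has width 3.*

*Proof.* Let $H$ be a 3-strategy from $\mathbb X$ to $\mathbb A$. For $K\subseteq X$ with $|K|\le3$, let $H_K$ be the non-empty set of members of $H$ with domain $K$. Put $x^i\sim y^j$ if $h(x)_i=h(y)_j$ for all $h\in H_{\{x,y\}}$.

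If $x,y\in K$, the members of $H_{\{x,y\}}$ are exactly the restrictions of the members of $H_K$. So on $K\times[2]$, the relation $\sim$ is the intersection of the kernels of the maps in $H_K$. These kernels are certificates for the substructure induced on $K$, and the intersection of a non-empty family of certificates is a certificate.

The axioms of an equivalence relation and conditions (1)–(3) each involve at most three variables. Therefore $\sim$ is a certificate for $\mathbb X$, and $\mathbb X\to\mathbb C\to\mathbb B$. ∎

### 4.2. Relaxations

**Proposition 5.** *BLP+AIP does not solve $(\mathbb A,\mathbb B)$.*

*Proof.* Consider the instance with the constraints $R(x,x,x)$, $Q(x,x,z)$ and $U(z)$. In $\mathbb B$, the first forces $x=0$ and the second then forces $z=0$, which violates the third. So the instance does not map to $\mathbb B$.

Write $o=(0,0)$, $p=(0,1)$ and $q=(1,0)$, and consider the following table.

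| | $7\times$ rational weighting | integer weighting |
|---|---|---|
| $x$ | $3o+2p+2q$ | $o$ |
| $z$ and $U(z)$ | $7p$ | $p$ |
| $R(x,x,x)$ | $(o,o,o)+2(o,p,q)+2(p,q,o)+2(q,o,p)$ | $(o,o,o)$ |
| $Q(x,x,z)$ | $(o,p,p)+(p,o,p)+(p,p,p)+2(o,q,p)+2(q,o,p)$ | $(o,p,p)+(p,o,p)-(p,p,p)$ |

Every listed tuple lies in the corresponding relation of $\mathbb A$. In each column, the marginals of the constraints are the entries for $x$ and $z$. Every term on the right also occurs on the left. Hence BLP+AIP accepts the instance. ∎

## 5. Hardness of finite sandwiches

Let $\mathbb D$ be a finite sandwich of $(\mathbb A,\mathbb B)$. Replace it by a homomorphically equivalent structure with the fewest elements. This is still a sandwich, it has the same CSP, and all its endomorphisms are automorphisms. Fix a homomorphism $\beta\colon\mathbb D\to\mathbb B$. We recall a standard fact (see [9]).

**Lemma 6.** *Allowing instances to contain equalities and constants from $D$ does not change $\mathrm{CSP}(\mathbb D)$, up to polynomial-time reductions.*

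*Proof.* Add a copy of $\mathbb D$ to the instance, use its elements in place of the constants, and identify the variables that are required to be equal. A solution of the old instance gives a solution of the new one. Conversely, a solution of the new instance induces an automorphism of $\mathbb D$ on the copy. Composing the solution with the inverse of this automorphism gives every constant its intended value. ∎

### 5.1. Active coordinates

For $t\in A^n$, let $\operatorname{supp}(t)$ be the set of all $i\in[n]$ such that $t_i$ is not diagonal.

**Lemma 7.** *For every polymorphism $f\colon\mathbb A^n\to\mathbb B$ there is a unique set $E(f)\subseteq[n]$ such that, for all $t\in A^n$,*

$$f(t)\ne0\iff \operatorname{supp}(t)\cap E(f)\neq\emptyset .$$

*This set is non-empty, and $E(f^\sigma)=\sigma(E(f))$ for every $\sigma\colon[n]\to[m]$.*

*Proof.* The tuple $t=((0,0),\dots,(0,0))$ satisfies $R(t,t,t)$, so it is a zero of $f$. If $s$ and $t$ are zeros of $f$ and $\operatorname{supp}(u)\subseteq\operatorname{supp}(s)\cup\operatorname{supp}(t)$, then $Q(s,t,u)$ holds, so $u$ is a zero as well.

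Every subset of $[n]$ is a support. It follows that there is a largest support $Z$ of a zero, and that $f(u)=0$ exactly when $\operatorname{supp}(u)\subseteq Z$. Take $E(f)=[n]\setminus Z$. Tuples with one-element supports show that no other set works. The set is non-empty because $f$ preserves $U$.

Finally, $f^\sigma(t)\neq0$ if and only if $\sigma(i)\in\operatorname{supp}(t)$ for some $i\in E(f)$. This gives the last claim. ∎

For a homomorphism $\varphi\colon\mathbb A^n\to\mathbb D$, we write $E(\varphi)=E(\beta\circ\varphi)$ and call its elements the *active coordinates* of $\varphi$. We distinguish two cases, according to whether $|E(\varphi)|$ is bounded as $n$ and $\varphi$ vary.

### 5.2. Unboundedly many active coordinates

For $i,j\in[n]$, let $t^{ij}\in A^n$ be the tuple whose $\ell$th entry is $(\delta_{i\ell},\delta_{j\ell})$, where $\delta$ is the Kronecker delta.

**Observation 8.** *For all $i,j,k\in[n]$, the relation $R(t^{ij},t^{jk},t^{ki})$ holds in $\mathbb A^n$. The support of $t^{ij}$ is $\{i,j\}$ if $i\neq j$, and is empty otherwise.*

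**Proposition 9.** *If $|E(\varphi)|$ is unbounded, then Not-All-Equal-SAT reduces to $\mathrm{CSP}(\mathbb D)$.*

*Proof.* Given $\varphi$, colour each pair $i<j$ of active coordinates by $(\varphi(t^{ij}),\varphi(t^{ji}))\in D^2$. By Ramsey's theorem, we can fix $\varphi$ so that there is a monochromatic triangle $i<j<k$. Let $(d,d')$ be its colour. Then:

- All non-constant triples over $\{d,d'\}$ lie in $R^{\mathbb D}$. They are the images of $(t^{uv},t^{vw},t^{wu})$ for the six orderings $(u,v,w)$ of $i,j,k$.
- The triples $(d,d,d)$ and $(d',d',d)$ lie in $Q^{\mathbb D}$, because $t^{ij}$ and $t^{ji}$ have the same support.
- We have $\beta(d)\neq0$, because $i$ is active.

Given an instance of Not-All-Equal-SAT, impose $R(x,y,z)$ for each clause $(x,y,z)$ and $Q(x,x,d)$ for each variable $x$. Lemma 6 permits the constant $d$.

By the first two items, a not-all-equal assignment gives a solution in $\mathbb D$, with $d$ for true and $d'$ for false. Conversely, let $h$ be a solution in $\mathbb D$. By the $Q$-constraints and the third item, $\beta\circ h$ takes its values in $\{-1,1\}$. By the $R$-constraints, it is then constant on no clause. ∎

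### 5.3. Boundedly many active coordinates

**Proposition 10.** *If $|E(\varphi)|$ is bounded, then 1-in-3-SAT reduces to $\mathrm{CSP}(\mathbb D)$.*

*Proof.* Fix $n$ and $\varphi\colon\mathbb A^n\to\mathbb D$ with $|E(\varphi)|$ as large as possible. Such a map exists because $\mathbb A\to\mathbb D$. After permuting coordinates, we may assume that $n\in E(\varphi)$.

An *$m$-splitting* is a homomorphism $\psi\colon\mathbb A^{n-1+m}\to\mathbb D$ such that

$$\psi(s,a,\dots,a)=\varphi(s,a)\qquad\text{for all }s\in A^{n-1},\ a\in A.$$

In other words, $\varphi=\psi^\sigma$ for $\sigma(i)=\min(i,n)$. By Lemma 7, $\sigma$ maps $E(\psi)$ onto $E(\varphi)$. By the choice of $\varphi$, it does so injectively. Therefore

$$\text{exactly one of the last $m$ coordinates of an $m$-splitting is active.}\tag{$*$}$$

Given an instance of 1-in-3-SAT, we ask for a 2-splitting $\psi_x$ for each variable $x$ and a 3-splitting $\psi_c$ for each clause $c=(x_1,x_2,x_3)$. For all $s\in A^{n-1}$ and $a,b\in A$, they must satisfy

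$$
\begin{aligned}
\psi_{x_1}(s,a,b)&=\psi_c(s,a,b,b),\\
\psi_{x_2}(s,a,b)&=\psi_c(s,b,a,b),\\
\psi_{x_3}(s,a,b)&=\psi_c(s,b,b,a).
\end{aligned}
$$

Regard each unknown map as a table of at most $4^{n+2}$ variables ranging over $D$. Being a homomorphism is a set of constraints on the table, and all other requirements are equalities between variables or constants. Since $n$ is fixed, this is an instance of linear size of the kind allowed by Lemma 6.

Suppose that the 1-in-3-SAT instance has a solution. Let $\psi_x(s,a,b)$ be $\varphi(s,a)$ if $x$ is true, and $\varphi(s,b)$ otherwise. Let $\psi_c(s,a_1,a_2,a_3)=\varphi(s,a_j)$, where $x_j$ is the true entry of $c$. These maps meet all the requirements.

Conversely, suppose that such splittings exist. Declare $x$ true if $n\in E(\psi_x)$. By Lemma 7 and the three identities, the entry $x_j$ of a clause $c$ is true if and only if $n-1+j\in E(\psi_c)$. By $(*)$, this holds for exactly one $j\in[3]$. ∎

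## 6. Proof of Theorem 1

*Proof.* Take the template $(\mathbb A,\mathbb B)$ of Section 3. The first item is Proposition 4. The second follows from Lemma 2 and Proposition 3. The CSP of a finite sandwich is in NP, and it is NP-hard by Proposition 9 or Proposition 10. This gives the third item. The fourth is Proposition 5. ∎

A reader who grants the cyclic term theorem, as the earlier proofs do, can replace Lemma 6 and Propositions 9 and 10 by a few lines. If a finite sandwich has a CSP that is not NP-hard, then by [3, 9] it has a polymorphism of some arity $n\ge2$ that is invariant under cyclic shifts of its arguments. Composition gives such a polymorphism $f$ of $(\mathbb A,\mathbb B)$. By Lemma 7, $E(f)=[n]$. By Observation 8, the relation $\{(i,j)\mid f(t^{ij})=1\}$ is then a tournament with no directed triangle. It is thus a linear order on $[n]$ that is invariant under the cyclic shift, which is impossible. This conflict between an order and a cyclic symmetry is the one exploited in [10, 11].
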